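# Two Variables Are Enough: Identifying Direct Effects in Nonlinear Stochastic Dynamics with Hidden Confounders from One Steady State

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what one observational steady state reveals about a stochastic network when most of its variables may be hidden. Each variable decays linearly, has its own Brownian noise, and is regulated by an unknown saturating function of the state. Feedback is unrestricted. We prove that the stationary law of two variables generically determines whether one *directly* regulates the other, whatever the hidden part of the network. If observed regulators act additively, the pairwise laws also determine every direct-effect function, decay rate and noise level among the observed variables, up to additive constants in the effects and one time scale per connected component. This holds for every such network and uses no intervention. The proof gives an explicit formula whose error does not depend on the size of the network. For bounded in-degree, it learns the direct effects among $n$ observed variables to accuracy $\varepsilon$ from $\exp(\varepsilon^{-O(1)})\log n$ samples, in time nearly quadratic in $n$. For detecting edges of strength $\varepsilon$, we prove a lower bound of the same form.

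## 1 Introduction

Gene regulatory networks and neural circuits are often modeled by stochastic differential equations (SDEs). When measurement destroys the system, the data are independent snapshots of its steady state. These snapshots rarely contain all relevant variables. A transcriptomic assay, for example, misses the proteins and signals that drive the measured genes.

Salehkaleybar (2026) showed that, under spectral and graphical conditions, one intervention per strongly connected component generically identifies a fully observed Ornstein–Uhlenbeck (OU) process up to scale. Schwank and Drton (2026a,b) identify nonlinear drifts from observational data. They assume full observation, known noise and a known graph without two-cycles, and they ask whether knowledge of the graph can be relaxed. Hidden variables appear to be a more basic obstacle, since a direct edge, a hidden common cause and a hidden mediator all create dependence.

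We show that saturating regulation separates a direct edge from the other two explanations. Our contributions are the following.

- **A formula for direct effects.** Weight each snapshot by $e^{\theta x_i}$, and measure how the weighted mass of a small interval of $x_j$-values grows when the interval is doubled. For large $\theta$, this growth returns the direct effect of $x_j$ on $x_i$ (Theorem 3.1).
- **The graph under hidden confounding.** Pairwise laws generically determine the directed graph on the observed variables, two-cycles included (Theorem 3.3).
- **Global identifiability.** If observed regulators act additively, pairwise laws determine their effects, the decay rates and the noise levels up to time scale. There is no exceptional set of parameters (Theorem 3.6).
- **Learning in high dimension.** A number of samples logarithmic in $n$ suffices, without weak coupling or fast mixing (Theorem 4.1). Both this logarithm and an exponential dependence on the inverse edge strength are necessary (Theorem 4.2).

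The information we use lies in the tails of the distribution, and the sample bounds have very large constants. The results establish what is possible in principle. We do not claim a practical estimator.

## 2 Problem Formulation

**Network.** The state $\mathbf x\in\mathbb R^N$ satisfies

$$
dx_k=\big(-\lambda_kx_k+F_k(x_k,\mathbf x_{\mathrm{pa}(k)})\big)\,dt+\sqrt{d_k}\,dW_k,\qquad k=1,\dots,N, \tag{1}
$$

with independent Brownian motions $W_k$. For $j\ne k$, the graph has an edge $j\to k$, and $j\in\mathrm{pa}(k)$, exactly when $F_k$ depends on $x_j$.

**Saturation.** Let $[\mathbf x]_R$ be $\mathbf x$ with each coordinate clipped to $[-R,R]$. A function $F$ is *$B$-saturating* if $|F|\le B$, $F$ is $B$-Lipschitz, and

$$
|F(\mathbf x)-F([\mathbf x]_R)|\le B/R\qquad\text{for all }\mathbf x\text{ and all }R\ge1 .
$$

For $B\ge1$, let $\mathcal N(B,\nu)$ be the class of networks of any finite size with $B$-saturating $F_k$, with $\lambda_k,d_k\in[1/B,B]$, and with in-degrees at most $\nu$. A *saturating network* is a member of one of these classes.

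Any Lipschitz function of finitely many univariate sigmoids or Hill curves of exponent at least one is saturating. So the model includes stochastic Hopfield networks and gene networks with additive or multiplicative Hill regulation. No parametric form is assumed.

**Steady state.** Equation (1) has a unique stationary law, and this law has full support. By variation of constants, the stationary $x_k$ is a centered Gaussian of variance $d_k/(2\lambda_k)$ plus a term bounded by $B^2$. Hence $x_k$ is sub-Gaussian, uniformly over $\mathcal N(B,\nu)$, and

$$
\Big|\log\mathbb E e^{\eta x_k}-\frac{d_k\eta^2}{4\lambda_k}\Big|\le B^2|\eta| . \tag{2}
$$

**Hidden variables.** We observe the coordinates in a set $O$ of size $n\ge2$. The number of hidden nodes, their mechanisms and their edges to and from $O$ are unknown. Multiplying all $(\lambda_k,F_k,d_k)$ by one positive constant only rescales time, so that constant cannot be identified.

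**Graph definitions.** Saturation implies that $F_i^+=\lim_{x_i\to+\infty}F_i$ exists and that

$$
|F_i-F_i^+|\le \frac{2B}{\max(1,x_i)},\qquad |F_i^+(\mathbf x)-F_i^+([\mathbf x]_R)|\le \frac{2B}R . \tag{3}
$$

For $j\neq i$, the *gap function*

$$
\Gamma_{ij}(z)=\sup F_i^+-\sup\{F_i^+(\mathbf x):x_j=z\}
$$

measures how far holding $x_j$ at $z$ lowers the largest possible input to $i$.

- The edge $j\to i$ is *visible* if $\Gamma_{ij}\not\equiv0$.
- Node $j$ *acts additively on $i$* if $F_i$ is the sum of a function $g_{ij}(x_j)$ and a function that does not involve $x_j$. We call $g_{ij}$ the *direct effect*. It is defined up to an additive constant, and $\Gamma_{ij}=\sup g_{ij}-g_{ij}$. An additive edge is therefore always visible. A non-parent acts additively, with $g_{ij}=0$.
- The network is *additive on $O$* if $j$ acts additively on $i$ for all distinct $i,j\in O$. This places no restriction on the mechanisms of hidden nodes, or on how hidden parents interact with each other.

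## 3 Identifiability Results

We first derive a formula for the regulation of one node, and then use it to identify the graph and the parameters. Proofs not given here are in the appendix.

### 3.1 A Single Target

Fix a node $i$ and a nonempty set $S$ of other nodes. For $\mathbf z\in\mathbb R^S$, put $|\mathbf z|_d^2=\sum_{j\in S}z_j^2/d_j$ and define

$$
m_\theta(\mathbf z,r)=\mathbb E\big[e^{\theta x_i}\mathbf 1\{|\mathbf x_S-\mathbf z|_d\le r\}\big],
\qquad
\mathcal D_{\theta,r}(\mathbf z)=\frac1{2\theta r^2}\left(\log\frac{m_\theta(\mathbf z,2r)}{m_\theta(\mathbf z,r)}\right)^{2}.
$$

**Theorem 3.1.** *Consider a network in $\mathcal N(B,\nu)$. Suppose that*

$$
F_i^+=G(\mathbf x_S,\mathbf x_T)+K(\mathbf x_H),
$$

*where $T,H\subseteq\mathrm{pa}(i)\setminus S$ are disjoint and possibly empty. For each $L\ge 1$ there is $C=C(B,\nu,|S|,L)$ such that, whenever $\theta\ge C$, $|\mathbf z|_\infty\le L$ and $r\theta^{1/16}\in[1/B,B]$,*

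$$
\sup G-\sup_{\mathbf t}G(\mathbf z,\mathbf t)-\epsilon_\theta
\;\le\;\mathcal D_{\theta,r}(\mathbf z)\;\le\;
\sup G-\inf_{\mathbf t}G(\mathbf z,\mathbf t)+\epsilon_\theta ,
$$

*where $\epsilon_\theta=C\theta^{-1/16}\log\theta$. In particular, if $T=\emptyset$, then $\mathcal D_{\theta,r}(\mathbf z)\to\sup G-G(\mathbf z)$.*

Such a decomposition always exists, since we may take $H=\emptyset$. The constant does not depend on $N$, on out-degrees, or on the mixing time.

The idea is as follows. Weighting by $e^{\theta x_i}$ rewards histories in which the parents of $i$ stayed near the maximum of $F_i^+$. A parent found at $z$ must have left its favorable position in the last instant, of length about $\theta^{-1/2}$. The cost of that excursion is of order $\sqrt\theta$, and its dependence on $z$ encodes the direct effect. Confounders, mediators and feedback act through bounded drifts, which contribute only $o(\sqrt\theta)$.

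For $S=\{j\}$, the noise level can be removed from the statistic. With $r=\theta^{-1/16}$, define

$$
\mathcal D^{ij}_\theta(z)=\frac1{2\theta r^2}\left(\log\frac{\mathbb E[e^{\theta x_i}\mathbf 1\{|x_j-z|\le2r\}]}{\mathbb E[e^{\theta x_i}\mathbf 1\{|x_j-z|\le r\}]}\right)^{2}. \tag{4}
$$

This depends only on the law of $(x_i,x_j)$, and it equals $\mathcal D_{\theta,r/\sqrt{d_j}}(z)/d_j$. After enlarging $C$, Theorem 3.1 gives, for $|z|\le L$,

$$
\mathcal D^{ij}_\theta(z)\ge\frac{\Gamma_{ij}(z)}{d_j}-\epsilon_\theta\qquad\text{always}, \tag{5}
$$

$$
\Big|\mathcal D^{ij}_\theta(z)-\frac{\Gamma_{ij}(z)}{d_j}\Big|\le\epsilon_\theta\qquad\text{if $j$ acts additively on $i$.} \tag{6}
$$

**Remark 3.2.** Interacting regulators are covered too. Suppose $F_i=G(\mathbf x_{O\setminus i})+K(x_i,\mathbf x_{O^c})$, with an arbitrary saturating $G$. If the noise levels on $O$ are known, Theorem 3.1 with $S=O\setminus\{i\}$ identifies $G$ up to an additive constant.

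### 3.2 General Case

**Theorem 3.3.** *Suppose two saturating networks, with possibly different hidden nodes, give $(x_i,x_j)$ the same stationary law. If $j\to i$ is a visible edge of one, it is an edge of the other. Consequently, among networks whose observed edges are visible, the pairwise laws on $O$ determine the directed graph on $O$.*

*Proof.* In the first network, (5) gives $\liminf_{\theta}\mathcal D^{ij}_\theta(z)>0$ for some $z$. If the second had no edge $j\to i$, then (6) would give $\mathcal D^{ij}_\theta(z)\to0$. ∎

**Remark 3.4.** Visibility is generic. Add $\sum_{j\in\mathrm{pa}(i)}t_j\tanh x_j$ to any $F_i$. Changing $t_j$ adds a multiple of $\tanh z$ to $z\mapsto\sup\{F_i^+:x_j=z\}$, and the edge is invisible only if this function is constant. So, with the other coefficients fixed, at most one value of $t_j$ makes $j\to i$ invisible. The exceptional set of coefficients is closed, and it has Lebesgue measure zero by Fubini's theorem.

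Equation (6) measures $g_{ij}$ in the time unit of node $j$. The next formula measures it in the time unit of node $i$, which lets us compare the two.

**Proposition 3.5.** *If $j$ acts additively on $i$ and $\eta=\theta^{3/4}$, then*

$$
\lim_{\theta\to\infty}\frac1\theta\log\frac{\mathbb E e^{\theta x_i+\eta x_j}}{\mathbb E e^{\theta x_i}\,\mathbb E e^{\eta x_j}}=-\frac{\Gamma_{ij}(+\infty)}{\lambda_i}.
$$

**Theorem 3.6.** *Let two saturating networks $(\lambda,F,d)$ and $(\hat\lambda,\hat F,\hat d)$ be additive on $O$, with arbitrary and possibly different hidden parts. Suppose every pair of observed variables has the same stationary law in both. Then the two graphs agree on $O$. For each weakly connected component of this observed graph there is $c>0$ such that*

$$
\hat\lambda_i=c\lambda_i,\qquad \hat d_i=cd_i,\qquad \hat g_{ij}=c\,g_{ij}+\mathrm{const}
$$

*for all $i$ in the component and all observed $j\ne i$. If $i$ has no hidden parent in either network, then also $\hat F_i=cF_i$.*

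*Proof.* The graphs agree by Theorem 3.3. By (6) and (2), the two networks have the same functions $\Gamma_{ij}/d_j$ and the same ratios $d_i/\lambda_i$.

Let $j\to i$ be an observed edge. We may assume $\Gamma_{ij}(+\infty)>0$. Otherwise $g_{ij}(+\infty)=\sup g_{ij}$, and we replace $x_i$ by $-x_i$ in both networks. This turns $g_{ij}$ into $-g_{ij}$, whose gap at $+\infty$ is $\sup g_{ij}-\inf g_{ij}>0$.

By Proposition 3.5, the networks share $\Gamma_{ij}(+\infty)/\lambda_i$. Dividing by $\Gamma_{ij}(+\infty)/d_j$ shows that they share $d_j/\lambda_i$, and hence $d_j/d_i$. Thus $\hat d_k/d_k$ takes a single value $c$ on each component, and the three identities follow.

If $i$ has no hidden parent in either network, then $\beta=\hat F_i-cF_i$ is a bounded continuous function of $x_i$ alone. For $\chi\in C_c^\infty(\mathbb R)$, stationarity gives

$$
\mathbb E\big[\tfrac12 d_i\chi''(x_i)+(F_i-\lambda_ix_i)\chi'(x_i)\big]=0,
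$$

and likewise in the second network. By additivity, these expectations involve only pairwise laws. Subtracting gives $\mathbb E[\beta(x_i)\chi'(x_i)]=0$. So $\beta$ times the law of $x_i$ is a finite signed measure with zero derivative, and it must vanish. Full support gives $\beta=0$. ∎

In particular, among fully observed additive networks, every weakly connected one is determined up to one global scaling by its pairwise observational laws.

**Remark 3.7.** The formulas tolerate selection bias. Suppose each snapshot is retained with an unknown probability in $[\pi_0,1]$, where $\pi_0>0$, that may depend on all observed and hidden variables. The logarithms in (2), (4) and Proposition 3.5 then change by bounded amounts. Theorem 3.3 and all but the last sentence of Theorem 3.6 remain true.

**Remark 3.8.** Saturation cannot simply be dropped. Appendix A.7 gives two linear networks, with edges $1\to2$ and $2\to1$ respectively, that have the same noise and the same steady state.

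## 4 Learning Algorithm

Given $M$ independent snapshots of $\mathbf x_O$, we estimate (4) for each ordered pair. Fix a window $[-L,L]$ and $\varepsilon,\delta\in(0,1/2)$. The *strength* of an edge $j\to i$ is $\max_{|z|\le L}\Gamma_{ij}(z)/d_j$.

**Algorithm 1: Pairwise learning of direct effects**

1. Set $\theta=C_1\varepsilon^{-17}$ and $r=\theta^{-1/16}$. Place a grid of spacing $r$ in $[-L,L]$.
2. Split the sample into $\lceil C_1\log(n\theta/\delta)\rceil$ equal blocks.
3. For each ordered pair $(i,j)$ and each grid point, estimate both expectations in (4) by the median of their block averages.
4. Substitute these estimates into (4). Extend the result to $[-L,L]$ by the nearest grid point, and call it $\widehat{\mathcal D}^{ij}$.
5. Report the edge $j\to i$ if $\max\widehat{\mathcal D}^{ij}>\varepsilon$.

**Theorem 4.1.** *There are constants $C_1,C$, depending only on $B,\nu,L$, with the following property. For every network in $\mathcal N(B,\nu)$, if*

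$$
M\ge\exp(C\varepsilon^{-34})\log(n/\delta),
$$

*then with probability at least $1-\delta$:*

1. *every reported edge is an edge of the network;*
2. *every observed edge of strength greater than $2\varepsilon$ is reported;*
3. *whenever $j$ acts additively on $i$, the function $\widehat{\mathcal D}^{ij}$ is within $\varepsilon$ of $(\sup g_{ij}-g_{ij})/d_j$ on $[-L,L]$.*

*The algorithm uses at most $C\varepsilon^{-2}n^2M$ operations.*

We have not optimized the exponent 34. The form of the bound cannot be improved, even without hidden nodes.

**Theorem 4.2.** *There is $c>0$ such that the following holds for $L=1$, all $n\ge2$ and all sufficiently small $\varepsilon$. Suppose an estimator recovers the graph with probability at least $2/3$ for every fully observed network in $\mathcal N(3,1)$ on $n$ nodes whose edges have strength greater than $2\varepsilon$. Then $M\ge c\exp(c\varepsilon^{-2})\log n$.*

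## 5 Related Work

**Linear SDEs at steady state.** Varando and Hansen (2020) and Dettling et al. (2024) estimate sparse drifts from the Lyapunov equation. Dettling et al. (2023) characterize global identifiability for a known graph and known noise, and Améndola et al. (2025) study equivalence of acyclic graphs. Salehkaleybar (2026), the starting point of this paper, uses hard interventions. Recke and Hansen (2026) obtain generic identifiability from non-Gaussian Lévy noise. Garcez Vicente and Salehkaleybar (2026) study linear models with two-cycles and latent variables. Our model excludes linear interactions, so we do not settle the spectral genericity question raised by Salehkaleybar (2026). We obtain identification up to scale in a nonparametric class, with no interventions and with hidden variables.

**Nonlinear SDEs at steady state.** Lorch et al. (2024) fit stationary diffusions without identifiability guarantees. Zweig et al. (2025) identify low-rank drifts from shift interventions, in a small-noise regime when the drift is nonlinear. The closest results are those of Schwank and Drton. They identify a nonparametric drift on a known acyclic graph (2026a) and, under concavity conditions on the density, on a known graph without two-cycles (2026b). They do not need saturation, but they need the noise and all variables. To our knowledge, no published result identifies nonparametric direct effects from one steady state with an unknown hidden network.

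**Sources of ideas.** Using extreme values to remove bias is known in econometrics as identification at infinity (Chamberlain, 1986; Heckman, 1990). Gnecco et al. (2021) use extremes to recover the causal order of heavy-tailed linear acyclic models, also with hidden confounders. Theorem 4.1 is analogous to Bresler's (2015) theorem for Ising models without correlation decay, although a steady state of (1) is in general not Markov with respect to its graph. Our proof combines coupling by change of measure and Hölder's inequality, as in Arnaudon et al. (2006), with the classical fact that solutions of Schrödinger equations decay at a rate given by the square root of the potential (Carmona and Simon, 1981; Agmon, 1982). We prove the versions needed here.

## 6 Conclusions and Future Work

In a network with linear decay and saturating regulation, hidden variables cannot imitate a visible direct edge. Additive direct effects and relative time scales can be read from pairwise steady-state laws, and the number of samples needed to learn the effects grows only logarithmically with the number of observed variables.

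The proof uses linear decay and independent, constant noise, and it would be useful to relax both. We do not identify effects transmitted through hidden nodes, or the self-regulation of a confounded node. The hard instances in Theorem 4.2 are almost linear where most of the data lie. Whether a quantitative nonlinearity assumption permits polynomial dependence on $1/\varepsilon$ is open.

## References

- Agmon, S. (1982). *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations.* Princeton University Press.
- Améndola, C., Boege, T., Hollering, B., and Misra, P. (2025). Structural identifiability of graphical continuous Lyapunov models. arXiv:2510.04985.
- Arnaudon, M., Thalmaier, A., and Wang, F.-Y. (2006). Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.* 130.
- Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. *STOC.*
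- Carmona, R., and Simon, B. (1981). Pointwise bounds on eigenfunctions and wave packets in N-body quantum systems V. *Comm. Math. Phys.* 80.
- Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *J. Econometrics* 32.
- Dettling, P., Drton, M., and Kolar, M. (2024). On the Lasso for graphical continuous Lyapunov models. *CLeaR.*
- Dettling, P., Homs, R., Améndola, C., Drton, M., and Hansen, N. R. (2023). Identifiability in continuous Lyapunov models. *SIAM J. Matrix Anal. Appl.* 44.
- Garcez Vicente, A. L., and Salehkaleybar, S. (2026). Identifiability from stationary covariance in linear SDEs with reciprocal interactions and latent variables. arXiv:2610.31310.
- Gnecco, N., Meinshausen, N., Peters, J., and Engelke, S. (2021). Causal discovery in heavy-tailed models. *Ann. Statist.* 49.
- Heckman, J. (1990). Varieties of selection bias. *Amer. Econ. Rev.* 80.
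- Lorch, L., Krause, A., and Schölkopf, B. (2024). Causal modeling with stationary diffusions. *AISTATS.*
- Recke, C. O., and Hansen, N. R. (2026). Identifiability and estimation in continuous Lyapunov models. arXiv:2603.17142.
- Salehkaleybar, S. (2026). One intervention per component is enough: Towards identifiability in linear stochastic dynamics from steady state. arXiv:2609.19955.
- Schwank, R., and Drton, M. (2026a). Non-parametric recovery of causal diffusion mechanisms from steady-state observations. arXiv:2606.30467.
- Schwank, R., and Drton, M. (2026b). Fingerprints of feedback cycles in stationary diffusions. arXiv:2611.11288.
- Varando, G., and Hansen, N. R. (2020). Graphical continuous Lyapunov models. *UAI.*
- Zweig, A., Lin, Z., Azizi, E., and Knowles, D. A. (2025). Towards identifiability of interventional stochastic differential equations. arXiv:2505.15987.

## Appendix A: Proofs

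### A.1 A Reference System Without Interactions

We work in the setting of Theorem 3.1. Constants $C$ depend only on $B,\nu,|S|,L$ and may change from line to line. We take $\theta$ large in terms of the same quantities. A variable $X$ is called sub-Gaussian if $\mathbb Ee^{X^2/C}\le2$.

Put $A=S\cup T\cup H$, so that $i\notin A$ and $|A|\le|S|+\nu$. Define

$$
V=\sup G-G,\qquad U=\sup K-K .
$$

Then $V+U=\sup F_i^+-F_i^+$. Both functions are $B$-Lipschitz and take values in $[0,2B]$. By (3), for every $R\ge1$ each is at most $2B/R$ at some point with coordinates in $[-R,R]$.

Let $\xi=(\xi_k)_{k\in A}$ be independent stationary OU processes with rates $\lambda_k$ and noise levels $d_k$. Let $\gamma$ be the density of $\xi_S(0)$. Set

$$
\tau=3B\log\theta,\qquad \theta(t)=\theta e^{-\lambda_i(\tau-t)},\qquad
\Omega_V=\exp\Big(-\int_{-\infty}^\tau\theta(t)V(\xi(t))\,dt\Big).
$$

Define $\Omega_U$ in the same way, and put $\Omega=\Omega_V\Omega_U\in(0,1]$. Finally, let

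$$
\varphi_\theta(\mathbf z)=\mathbb E\Big[\exp\Big(-\theta\int_0^\infty e^{-\lambda_it}V(\xi(t))\,dt\Big)\Bigm|\xi_S(0)=\mathbf z\Big].
$$

The process $\xi$ is reversible, and $V$ and $U$ involve disjoint coordinates. Hence, for every Borel set $I$,

$$
\mathbb E\big[\Omega\,\mathbf 1\{\xi_S(\tau)\in I\}\big]=\mathbb E\Omega_U\int_I\varphi_\theta\,\gamma . \tag{7}
$$

**Lemma A.1.** *The quantities $\mathbb E\Omega_V$, $\mathbb E\Omega_U$ and $\varphi_\theta(\mathbf z)$, for $|\mathbf z|_\infty\le\theta^{1/4}$, are all at least $\exp(-C\theta^{3/4})$.*

*Proof.* Put $R=\theta^{1/4}$. Cubes $[-R,R]^m$ with $m\le|A|$ have stationary probability at least $1/C$, and $U$ has the same properties as $V$. It therefore suffices to bound the expectation defining $\varphi_\theta$ when $\xi_{S\cup T}(0)$ is fixed at any point of such a cube.

Choose a point $\mathbf z^*$ of the cube with $V(\mathbf z^*)\le2B/R$. Let the path $\ell$ move linearly from the starting point to $\mathbf z^*$ during $[0,1/R]$, and stay there until $t_*=1+B\log\theta$. On the event $\mathcal T$ that $|\xi_{S\cup T}-\ell|_\infty\le1/R$ throughout $[0,t_*]$,

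$$
\theta\int_0^\infty e^{-\lambda_it}V(\xi(t))\,dt\le C\theta/R+C\theta e^{-\lambda_it_*}\le C\theta^{3/4}.
$$

The difference $\xi_k-\ell_k$ is an OU process started at zero, whose driving Brownian motion is shifted by a path $h_k$ with $h_k'=-(\ell_k'+\lambda_k\ell_k)/\sqrt{d_k}$. We have $\int_0^{t_*}|h'|^2\le C(R^3+t_*R^2)$. The Cameron–Martin formula and Jensen's inequality, applied to a symmetric event, give

$$
\mathbb P(\mathcal T)\ge e^{-\frac12\int|h'|^2}\prod_k\mathbb P\Big(\sup_{t\le t_*}|\xi_k^0(t)|\le1/R\Big),
$$

where $\xi^0_k$ is the unshifted OU process started at zero.

Each factor in the product is at least $e^{-Ct_*R^2}$. For Brownian motion this is the standard small-ball bound. On the event in question, the density of the law of $\xi_k^0$ with respect to that of $\sqrt{d_k}\,W$ is, at a path $\omega$,

$$
\exp\Big(-\frac{\lambda_k}{2d_k}\big(\omega(t_*)^2-d_kt_*\big)-\frac{\lambda_k^2}{2d_k}\int_0^{t_*}\omega^2\Big)\ge e^{-Ct_*}.
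$$

Thus $\mathbb P(\mathcal T)\ge e^{-C\theta^{3/4}}$, and the lemma follows. ∎

### A.2 Removing the Rest of the Network

**Lemma A.2.** *There are a constant $c_\theta\ge e^{-C\theta}$ and a probability measure $\mathbb Q$, carrying the process $\xi$ and a random variable $Z$, such that for every measurable $f\ge0$,*

$$
\mathbb E\big[e^{\theta x_i}f(\mathbf x_S)\big]=c_\theta\,\mathbb E_{\mathbb Q}\big[e^Z\,\Omega\,f(\xi_S(\tau))\big]. \tag{8}
$$

*Moreover, $\mathbb E_{\mathbb Q}e^{pZ}\le\exp(Cp^2\log^2\theta)$ for $1\le|p|\le\theta$.*

*Proof.* **Change of measure.** Run (1) on $[0,\tau]$ from its stationary law, under a measure $\mathbb P$. Take an independent stationary OU past $(\xi(t))_{t\le0}$. Let the initial $\sigma$-field $\mathcal F_0$ contain this past and $\mathbf x(0)$. For $k\in A$ and $0\le t\le\tau$, define

$$
\zeta_k=x_k(0)-\xi_k(0),\qquad \xi_k(t)=x_k(t)-\min(1,\tau-t)\,e^{-\lambda_kt}\zeta_k .
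$$

Then $|\zeta|$ is sub-Gaussian, $\xi(\tau)=\mathbf x_A(\tau)$, and

$$
d\xi_k=-\lambda_k\xi_k\,dt+\sqrt{d_k}\,(dW_k+u_k\,dt),\qquad
u_k=\frac{F_k(\mathbf x(t))+\mathbf 1\{t>\tau-1\}e^{-\lambda_kt}\zeta_k}{\sqrt{d_k}} .
$$

Also put $u_i=-\sqrt{d_i}\,\theta(t)$. Define

$$
\frac{d\mathbb Q}{d\mathbb P}=\exp\sum_{k\in A\cup\{i\}}\Big(-\int_0^\tau u_k\,dW_k-\frac12\int_0^\tau u_k^2\,dt\Big).
$$

Conditionally on $\mathcal F_0$ the $u_k$ are bounded, so Girsanov's theorem applies. The measure $\mathbb Q$ agrees with $\mathbb P$ on $\mathcal F_0$. Under $\mathbb Q$, the processes $\widetilde W_k=W_k+\int u_k\,dt$ are independent Brownian motions, independent of $\mathcal F_0$. So under $\mathbb Q$ the process $\xi$ has the law specified in A.1.

**The identity.** Since $\theta'(t)=\lambda_i\theta(t)$,

$$
\theta x_i(\tau)=\theta(0)x_i(0)+\int_0^\tau\theta(t)F_i(\mathbf x(t))\,dt+\sqrt{d_i}\int_0^\tau\theta(t)\,dW_i .
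$$

Multiplying $e^{\theta x_i(\tau)}$ by $d\mathbb P/d\mathbb Q$ cancels the last integral. This gives (8), with

$$
\log c_\theta=\int_0^\tau\Big(\tfrac12d_i\theta(t)^2+\theta(t)\sup F_i^+\Big)dt\ge-C\theta
$$

and $Z=Z_1+Z_2+Z_3$, where

$$
\begin{aligned}
Z_1&=\sum_{k\in A}\Big(\int_0^\tau u_k\,d\widetilde W_k-\frac12\int_0^\tau u_k^2\,dt\Big),\\
Z_2&=\theta(0)x_i(0)+\int_0^\tau\theta(t)\big(F_i^+(\mathbf x(t))-F_i^+(\xi(t))\big)dt+\int_{-\infty}^0\theta(t)(V+U)(\xi(t))\,dt,\\
Z_3&=\int_0^\tau\theta(t)\,(F_i-F_i^+)(\mathbf x(t))\,dt .
\end{aligned}
$$

**Moments.** By Hölder's inequality, it suffices to prove the moment bound for each $Z_l$ and $1\le|p|\le3\theta$.

Since $e^{-\lambda_k\tau}\le\theta^{-3}$, we have $\sum_{k\in A}\int u_k^2\le C(\tau+\theta^{-6}|\zeta|^2)$. The right side is $\mathcal F_0$-measurable, so the exponential martingale bound gives

$$
\mathbb E_{\mathbb Q}e^{pZ_1}\le\mathbb E\exp\big(Cp^2(\tau+\theta^{-6}|\zeta|^2)\big)\le e^{Cp^2\tau}.
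$$

The last step uses $p^2\theta^{-6}\le9\theta^{-4}$.

Next, $\theta(0)\le1$, and $\theta(t)e^{-\lambda_kt}\le\theta e^{-\tau/B}=\theta^{-2}$ on $[0,\tau]$. The Lipschitz property gives $|Z_2|\le C(1+|x_i(0)|+|\zeta|)$. Hence $\mathbb E_{\mathbb Q}e^{pZ_2}\le e^{Cp^2}$.

Finally, put $y(t)=x_i(t)-d_i\theta(t)/(2\lambda_i)$. Under $\mathbb Q$,

$$
dy=(-\lambda_iy+F_i)\,dt+\sqrt{d_i}\,d\widetilde W_i,
$$

so $y(t)$ is sub-Gaussian, uniformly in $t$. We have $\theta(t)\le C(\max(1,x_i(t))+|y(t)|)$. By (3), the integrand of $Z_3$ is therefore at most $C(1+|y(t)|)$ in absolute value. Jensen's inequality in $t$ gives $\mathbb E_{\mathbb Q}e^{pZ_3}\le e^{Cp^2\tau^2}$. ∎

For $2\le p\le\theta$, put $\alpha=p/(p+1)$ and $\beta=p/(p-1)$. For $Y\ge0$, apply Hölder's inequality to $e^ZY$ and to $Y^\alpha=(e^ZY)^\alpha e^{-\alpha Z}$. This gives

$$
e^{-Cp\log^2\theta}\,(\mathbb E_{\mathbb Q}Y^\alpha)^{1/\alpha}\le\mathbb E_{\mathbb Q}[e^ZY]\le e^{Cp\log^2\theta}\,(\mathbb E_{\mathbb Q}Y^\beta)^{1/\beta}. \tag{9}
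$$

Let $I_\rho$ be the $|\cdot|_d$-ball of radius $\rho\in\{r,2r\}$ about $\mathbf z$, and take $Y=\Omega\mathbf 1\{\xi_S(\tau)\in I_\rho\}$. Then $Y^\beta\le Y\le Y^\alpha$. By (7) and Lemma A.1, $0\le-\log\mathbb E_{\mathbb Q}Y\le C\theta^{3/4}$. So (9) shows that $\log\mathbb E_{\mathbb Q}[e^ZY]$ and $\log\mathbb E_{\mathbb Q}Y$ differ by at most $C(\theta^{3/4}/p+p\log^2\theta)$. With $p=\theta^{3/8}/\log\theta$, we obtain

$$
\log m_\theta(\mathbf z,\rho)=\log(c_\theta\,\mathbb E\Omega_U)+\log\int_{I_\rho}\varphi_\theta\gamma+O(\theta^{3/8}\log\theta). \tag{10}
$$

The first term on the right does not depend on $\rho$, so it cancels in $\mathcal D_{\theta,r}$.

### A.3 A Doubling Estimate

**Lemma A.3.** *Let $u$ be a positive continuous weak solution of $\Delta u=qu$ near a closed Euclidean ball $I_{2r}\subset\mathbb R^m$, with $q$ locally bounded. Suppose $q_-\le q\le q_+$ on this ball, where $q_+>0$. Then, for the concentric ball $I_r$,*

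$$
r\sqrt{\max(q_-,0)}-\log 2\le\log\frac{\int_{I_{2r}}u}{\int_{I_r}u}\le r\sqrt{q_+}+m\log2 .
$$

*Proof.* By elliptic regularity, $u\in W^{2,p}_{\mathrm{loc}}$ for all finite $p$. Center the balls at zero, and let $a(\rho)$ be the average of $u$ over $I_\rho$. Differentiating and integrating by parts gives

$$
\rho^{m+1}a'(\rho)=\frac1{2|I_1|}\int_{I_\rho}(\rho^2-|\mathbf y|^2)\,\Delta u(\mathbf y)\,d\mathbf y . \tag{11}
$$

Differentiating again shows that $a''+(m+1)a'/\rho$ is the average of $qu$ over $I_\rho$. Thus $w=a'/a$ satisfies $w(0+)=0$ and

$$
q_-\le w'+w^2+\frac{m+1}\rho w\le q_+ .
$$

The logarithm in the lemma equals $m\log2+\int_r^{2r}w$. Since $w'<0$ wherever $w>\sqrt{q_+}$, we have $w\le\sqrt{q_+}$. This proves the upper bound.

If $q_-\le0$, the lower bound holds because $u>0$. Otherwise put $k=\sqrt{q_-}$ and $w_0=k-(m+1)/\rho$. By (11), $w\ge0$, so $w>w_0$ near zero. At a first point where $w=w_0$, we would have $k\rho\ge m+1>1$, and hence

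$$
w'\ge k^2-w_0\Big(w_0+\frac{m+1}\rho\Big)=\frac{(m+1)k}{\rho}>\frac{m+1}{\rho^2}=w_0' .
$$

This is impossible at a first contact from above. So $w>w_0$ throughout, and integration gives the lower bound. ∎

### A.4 Proof of Theorem 3.1

Rescale the coordinates in $S$ so that $d_j=1$ for $j\in S$. This changes only the constants, and it makes the balls $I_\rho$ Euclidean. The generator of $\xi_S$ is $\mathcal L=\frac12\Delta-\sum_j\lambda_jz_j\partial_j$, which is symmetric with respect to $\gamma$.

For $\chi\in C_c^\infty(\mathbb R^S)$, stationarity and reversibility give

$$
\mathbb E\Big[\chi(\xi_S(t))\exp\Big(-\theta\int_{-\infty}^te^{\lambda_is}V(\xi(s))\,ds\Big)\Big]=\int\chi\,\varphi_{\theta e^{\lambda_it}}\,\gamma .
$$

Differentiate at $t=0$, using Itô's formula on the left. In the weak sense, we obtain

$$
\mathcal L\varphi_\theta=\theta\big(\bar V+\lambda_i\,\partial_\theta\log\varphi_\theta\big)\varphi_\theta . \tag{12}
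$$

Here $\bar V(\mathbf y)$ is the weighted conditional mean of $V(\xi(0))$ given $\xi_S(0)=\mathbf y$, with the exponential above as weight. It lies between

$$
v_-(\mathbf y)=\inf_{\mathbf t}V(\mathbf y,\mathbf t)\qquad\text{and}\qquad v_+(\mathbf y)=\sup_{\mathbf t}V(\mathbf y,\mathbf t).
$$

As a function of $\theta$, $\varphi_\theta(\mathbf y)$ is the Laplace transform of a bounded nonnegative random variable. Its logarithm is therefore convex and nonincreasing, and it vanishes at zero. By Lemma A.1, near $I_{2r}$,

$$
0\le-\partial_\theta\log\varphi_\theta\le-\theta^{-1}\log\varphi_\theta\le C\theta^{-1/4}.
$$

Put $u=\varphi_\theta\gamma^{1/2}$. A direct computation gives

$$
\Delta u=2\gamma^{1/2}\mathcal L\varphi_\theta+\sum_{j\in S}(\lambda_j^2y_j^2-\lambda_j)\,u .
$$

Combine this with (12). Since $v_\pm$ are Lipschitz and $\theta^{-1/4}\le Cr$, the function $u$ satisfies the hypotheses of Lemma A.3 with

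$$
q_\pm=2\theta\big(v_\pm(\mathbf z)\pm Cr\big).
$$

On $I_{2r}$ we have $\varphi_\theta\gamma=u\gamma^{1/2}$ and $1/C\le\gamma\le C$. Apply Lemma A.3 and (10), and divide by $r\sqrt{2\theta}$. Because $\theta^{3/8}/(r\sqrt\theta)\le C\theta^{-1/16}$, the result is

$$
\sqrt{\max(v_-(\mathbf z)-Cr,0)}-C\theta^{-1/16}\log\theta\le\sqrt{\mathcal D_{\theta,r}(\mathbf z)}\le\sqrt{v_+(\mathbf z)+Cr}+C\theta^{-1/16}\log\theta .
$$

All terms are bounded by $C$. Squaring gives $v_-(\mathbf z)-\epsilon_\theta\le\mathcal D_{\theta,r}(\mathbf z)\le v_+(\mathbf z)+\epsilon_\theta$, which is the assertion. ∎

### A.5 Proof of Proposition 3.5

Take $S=\{j\}$ and $T=\emptyset$, so that $V=\Gamma_{ij}$. Put $v=d_j/(2\lambda_j)$, and let $\eta'=\eta+O(1)$. Exponential weighting shifts the mean of a Gaussian process by its covariance. Therefore

$$
\mathbb E\big[\Omega_Ve^{\eta'\xi_j(\tau)}\big]=e^{v\eta'^2/2}\;\mathbb E\exp\Big(-\theta\int_0^\infty e^{-\lambda_it}\,V\big(\xi_j(t)+v\eta'e^{-\lambda_jt}\big)\,dt\Big).
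$$

Fix $t_0>0$. The event $\sup_{[0,t_0]}|\xi_j|>\frac12v\eta'e^{-\lambda_jt_0}$ has probability at most $e^{-c\theta^{3/2}}$ for large $\theta$, where $c=c(t_0)>0$. Its contribution is negligible, because the quantity under the last expectation lies in $[e^{-C\theta},1]$.

Outside this event, the argument of $V$ tends to $+\infty$ uniformly on $[0,t_0]$. The integral is then within $o(1)+Ce^{-\lambda_it_0}$ of $V(+\infty)/\lambda_i$. Let $\theta\to\infty$ and then $t_0\to\infty$. Since $\Omega_U$ is independent of $\xi_j$ and $\log\mathbb E\Omega_U=o(\theta)$, we get

$$
\log\mathbb E\big[\Omega e^{\eta'\xi_j(\tau)}\big]=\tfrac12v\eta^2-\theta V(+\infty)/\lambda_i+o(\theta). \tag{13}
$$

Now use (8) and (9) with $Y=\Omega e^{\eta\xi_j(\tau)}$ and $p=\eta$. We have $Y^\beta\le\Omega e^{\beta\eta\xi_j(\tau)}$ and $Y^\alpha\ge\Omega e^{\alpha\eta\xi_j(\tau)}$. Both $\alpha\eta$ and $\beta\eta$ are $\eta+O(1)$, so (13) applies to them. The errors $\eta^2/p$ and $p\log^2\theta$ are $o(\theta)$. Hence

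$$
\log\mathbb Ee^{\theta x_i+\eta x_j}=\log c_\theta+\tfrac12v\eta^2-\theta V(+\infty)/\lambda_i+o(\theta).
$$

Taking $Y=\Omega$ instead, Lemma A.1 gives $\log\mathbb Ee^{\theta x_i}=\log c_\theta+o(\theta)$. By (2), $\log\mathbb Ee^{\eta x_j}=\frac12v\eta^2+o(\theta)$. Subtracting proves the claim. ∎

### A.6 Proof of Theorem 4.1

By (10) and Lemma A.1, each expectation in (4) is at least $e^{-C\theta}$. By (2), the corresponding second moment is at most $e^{C\theta^2}$. Chebyshev's inequality shows that the average over a block of size $e^{C\theta^2}$, for a larger $C$, lies between $1/2$ and $3/2$ times its mean with probability at least $3/4$.

There are at most $Cn^2\theta$ expectations to estimate. For large $C_1$, Hoeffding's inequality and a union bound show that all the medians have this accuracy with probability at least $1-\delta$. The stated bound on $M$ supplies blocks of the required size.

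On this event, each logarithm in (4) changes by at most $\log3$. Since $\mathcal D^{ij}_\theta\le C$ by Theorem 3.1, the statistic changes by $O(\theta^{-7/16})$. The function $\Gamma_{ij}$ is $B$-Lipschitz, so passing to the nearest grid point costs $O(r)$.

For large $C_1$, these errors and $\epsilon_\theta$ sum to at most $\varepsilon$. Then (5) and (6) hold for $\widehat{\mathcal D}^{ij}$ with error $\varepsilon$, and they imply the three claims. The operation count follows because the grid has at most $C\varepsilon^{-2}$ points. ∎

### A.7 Proof of Theorem 4.2

**Two equivalent linear networks.** Put $a=9\varepsilon$ and $d_1=d_2=2$. The linear network with drift $(-x_1,\,-x_2+a^2x_1)$ has stationary covariance

$$
\Sigma_{11}=1,\qquad\Sigma_{12}=a^2/2,\qquad\Sigma_{22}=1+a^4/2 .
$$

Substitution into the Lyapunov equation shows that the drift $(-\lambda_1x_1+wx_2,\,-\lambda_2x_2)$ gives the same covariance when

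$$
\lambda_2=\frac1{\Sigma_{22}},\qquad w=\frac{(1+\lambda_2)\Sigma_{12}}{\Sigma_{22}-\Sigma_{12}^2},\qquad\lambda_1=1+w\Sigma_{12}.
$$

Both steady states are centered Gaussians, so they coincide. As $a\to0$, we have $\lambda_1,\lambda_2\to1$ and $w/a^2\to1$.

**Clipping.** In each network, replace the parent's value $x$ in the interaction term by $[x]_{1/a}$. Since $a^2(1/a-R)\le1/(4R)$ for all $R>0$, both clipped networks lie in $\mathcal N(3,1)$ for small $a$. Their edges point in opposite directions and have strength at least $a/3>2\varepsilon$.

Clipping does not affect the parent. Given the parent's whole past, the child is Gaussian with a variance close to one, and clipping changes only its mean. The expected absolute change is at most

$$
C\,\mathbb E\big|x-[x]_{1/a}\big|\le Ce^{-1/(3a^2)}.
$$

So each clipped steady state is within $Ce^{-1/(3a^2)}$ of the common Gaussian in total variation. The distance $\kappa$ between the two clipped steady states obeys a bound of the same form.

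**Many pairs.** Form a network from $\lfloor n/2\rfloor$ disjoint pairs, with one isolated node if $n$ is odd. Choose one of the two clipped models for each pair, independently and uniformly.

For one pair, the samples from the two models can be coupled to agree with probability $(1-\kappa)^M$. The Bayes error for that pair is thus at least $\frac12(1-\kappa)^M$. By independence, the probability of orienting all pairs correctly is at most

$$
\exp\big(-\tfrac12\lfloor n/2\rfloor(1-\kappa)^M\big).
$$

For this to be at least $2/3$, we need $(1-\kappa)^{-M}\ge1.2\lfloor n/2\rfloor$. Since $\kappa\le1/2$ for small $\varepsilon$, it follows that $2\kappa M\ge\log(1.2\lfloor n/2\rfloor)\ge c\log n$. The bound on $\kappa$ completes the proof. ∎
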